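# Holding Back the Bandwagon: How Many Ratings Have to Wait?

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who are shown the average of earlier ratings tend to rate towards it. When this *bandwagon effect* is strong, the sample mean converges far more slowly than $n^{-1/2}$. Existing remedies mostly replace it by a reweighted or corrected score.

We ask whether a platform can instead repair the plain average, by choosing only *when* each rating is published. Let $p$ be the true preference and $a\in(0,1/2)$ the limiting weight that users give to it. We prove that the number of ratings that must be waiting at time $n$ has a sharp threshold at
$$\frac1a\sqrt{2p(1-p)(1-2a)\,n\log\log n}.$$
Below it, for almost every $p$, no policy improves on the convergence rate of immediate publication. Just above it, a policy that knows neither $p$ nor the strength of the effect restores the almost sure rate of independent ratings. With a further factor of order $\log\log n$, a simple parameter-free rule makes the sample mean asymptotically efficient. We also determine exactly when delays can restore consistency.

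## 1 Introduction

The average rating of an item is both an estimate of its quality and a signal that influences the next user. This feedback lets early accidents persist [14]. Knyazev and Oosterhuis [8] studied it in a model where each rating mixes the true preference with the current average. They showed that the sample mean remains unbiased, but can be inconsistent or extremely slow. In their strong bandwagon setting, its 90% band is still not within $0.05$ of the truth after a million ratings. Their corrected estimators converge faster, but lose much of this advantage when the strength of the effect is misestimated.

Their model publishes every rating the moment it is given. However, a platform can also hold ratings in a queue. With independent users this has no effect on the sample mean. Under the bandwagon effect it does, because the waiting ratings change what later users see. We therefore ask: *can delay alone undo the slowdown, and how many ratings have to wait?* No rating may be invented, deleted or reweighted, and the displayed score must always be the plain average of the published ratings.

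In this work, we answer both parts of the question. Delay can undo the slowdown, without any knowledge of the strength of the effect. The outcome is all-or-nothing: there is an explicit critical queue size of order $\sqrt{n\log\log n}$, and any smaller queue leaves the original rate in place. We also show that $\sum\lambda_n^2=\infty$, the necessary condition for consistency in [8], becomes necessary and sufficient once ratings may wait.

## 2 Related Work

### 2.1 Mitigating Herding

The model of [8] simplifies that of Xie et al. [18]. The closest work on interventions is by Xie et al. [19], who prove convergence and concentration bounds when the platform displays a weighted average. Their recency weights $i^c$ give a stochastic approximation scheme with steps of about $(c+1)/n$. By classical theory, such a scheme has rate $n^{-1/2}$ only if $(c+1)a>1/2$, so it must be tuned to the effect.

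For continuous responses, Kontalexi et al. [9] propose to exclude exact copies from a displayed median. With binary ratings, copies cannot be recognized. Baek et al. [1] study how the order of reviews affects purchases. To our knowledge, no earlier work quantifies how much delay is needed to remove the slowdown of the average.

### 2.2 Reinforced Processes and Feedback Control

Without delays, the ratings form the correlated Bernoulli process of Drezner and Farnum [3]. Its transition at $a=1/2$ is well known [6, 7].

Our policies borrow several ideas. Averaging a fast stochastic approximation gives efficiency without knowledge of the slope [11, 13]. A platform that may display any number could use this directly, and Section 5.1 shows that a queue can produce the same effect. Estimating the slope by least squares follows Lai and Robbins [10], and adding a small probing signal is standard in adaptive control [2]. Stabilization with bounded inputs [12] and online thinning of independent samples [4] pose related questions about limited interventions. Our main contribution is the exact threshold, including a lower bound against all policies that accounts for $p$ being unknown.

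## 3 Background

### 3.1 Preliminaries

An item has a true preference $p\in(0,1)$ and receives ratings $r_1,r_2,\ldots\in\{0,1\}$, with sample mean $\bar p_n$. As in [8], user $n$ gives weight $\lambda_n$ to the true preference, where $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. We write
$$a=\lim_n\lambda_n,\qquad \sigma^2=p(1-p),\qquad \Pi_n=\prod_{i=2}^n\Big(1-\frac{\lambda_i}{i}\Big)=n^{-a+o(1)}.$$
The product $\Pi_n$ is the factor by which conditional bias decays in [8]. We also use
$$\ell_n=\log\log(n+15),\qquad L_n=\sqrt{2n\ell_n},\qquad K_n=\ell_n^2 .$$
For independent ratings, the almost sure rate of the sample mean is $L_n/n$.

### 3.2 A Formal Model of Delayed Publication

After each rating, a *policy* decides which of the ratings received so far to publish. The first rating is published at once, and publication is irreversible. A policy may use all received ratings and independent randomness, but not $p$.

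Let $x_n$ be the mean of the published ratings after step $n$, with $x_0=1/2$. The *backlog* $H_n$ is the number of ratings still waiting. Given the past, user $n$ rates positively with probability
$$q_n=\lambda_np+(1-\lambda_n)x_{n-1}.\tag{1}$$
If $H_n=0$ throughout, then $x_n=\bar p_n$ and we recover the model of [8].

The central statistic in our analysis is the *surplus*
$$T_n=\sum_{i=1}^n(r_i-x_{i-1}),\tag{2}$$
the total amount by which users have rated above the score they were shown. Computing it requires neither $p$ nor $\lambda$.

## 4 Theoretical Analysis: The Limits of Delay

We first consider consistency. Under immediate publication, the sample mean is inconsistent whenever $\sum\lambda_n/n<\infty$, as the proofs in [8] show. An example is $\lambda_n=n^{-1/2}$. For known $\lambda$, Theorem A.1 proves that
$$\text{some policy has }x_n\to p\text{ almost surely for every }p\iff\sum_n\lambda_n^2=\infty .$$
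Our policy eventually publishes every rating and also has $\bar p_n\to p$. Thus delay alone can make an inconsistent sample mean consistent.

Next, we consider the rate of convergence for $0<a<1/2$. Define
$$c^*=\frac{\sigma\sqrt{1-2a}}{a},\qquad b^*=\frac{\sigma}{\sqrt{1-2a}}.\tag{3}$$
Theorem A.5 applies to every policy, even one that knows $\lambda$. It proves that for almost every $p$, almost surely,
$$\limsup_n\frac{H_n}{L_n}<c^*\ \Longrightarrow\ \bar p_n-p\sim x_n-p\sim W\,\Pi_n\ \text{ for a random }W\ne0.\tag{4}$$
Immediate publication is a special case, so a smaller backlog does not change the rate at all.

The reason is that the surplus is unstable on the scale $\sqrt n$: left alone, it grows roughly like $n^{1-a}$. A backlog of size $H$ can move the display within an interval of length about $H/n$. If this interval is too short, chance eventually carries the surplus beyond the point from which it can be brought back.

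## 5 Mitigation by Delay

Both of our policies keep one first-in-first-out queue for each rating value $j\in\{0,1\}$. At step $n$, the new rating joins its queue. Queue $j$ then publishes its oldest entries until it respects a capacity $C_n^j$. Its length is therefore
$$H_n^j=\min\{H_{n-1}^j+\mathbf 1[r_n=j],\,C_n^j\},\qquad C_1^j=0 .$$

### 5.1 Making the Sample Mean Efficient

The *proportional rule* holds negative ratings when the surplus is positive, and positive ratings when it is negative:
$$C_n^0=\lfloor K_nT_n^+\rfloor,\qquad C_n^1=\lfloor K_n(-T_n)^+\rfloor\qquad(n\ge2).\tag{5}$$
Theorem A.7 proves that for every $p$ and every $\lambda$ with $a>0$,
$$\sqrt n\,(\bar p_n-p)\Rightarrow\mathcal N(0,\sigma^2/a^2),\qquad H_n=O\big(\sqrt n\,\ell_n^{3/2}\big).$$
Under any policy with $x_n\to p$, the Fisher information is $\sum_{i\le n}\mathbb E[\lambda_i^2/(q_i(1-q_i))]\sim na^2/\sigma^2$. The limiting variance is therefore the Cramér–Rao value for *known* $\lambda$, although the rule never uses or estimates $\lambda$.

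### 5.2 Attaining the Threshold

To minimize the backlog, we let the capacities saturate. Given parameters $\tau_n\in\mathbb R$ and $b_n,c_n,d_n\ge0$, put $Z_n=T_n-\tau_nL_n$ and, for $n\ge2$,
$$\begin{gathered}\phi_n(z)=\min\{K_nz^+,\,c_nL_n\}+K_n(z-b_nL_n)^+,\\ C_n^0=\lfloor\phi_n(Z_n)+d_n\rfloor,\qquad C_n^1=\lfloor\phi_n(-Z_n)\rfloor .\end{gathered}\tag{6}$$
Setting all four parameters to zero gives (5). The shift $\tau_n$ accounts for the unequal effects of holding a zero and holding a one. The second term of $\phi_n$ is a safeguard, which we will show is used only finitely often.

The *saturated rule* with slack $\epsilon>0$ uses the probing signal $d_n=\sqrt n\,(1+\sin n^{1/4})$. At each time $n=2^k$ with $k\ge1$, it does the following:

1. Regress $r_{i+1}-x_i$ on $x_i$, with an intercept, over $0\le i<n$. Let $\hat a_n$ be minus the least-squares slope, clipped to $[\frac1{4K_n},\frac12-\frac1{4K_n}]$.
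2. Compute $\hat b$ and $\hat c$ from (3), with $(\bar p_n,\hat a_n)$ in place of $(p,a)$.
3. Set $\tau_{2n}=(1+2\epsilon)(2\bar p_n-1)\hat b$, $b_{2n}=(1+\epsilon)\hat b$ and $c_{2n}=(1+2\epsilon)\hat c$.

These three parameters are zero at time 2 and are interpolated linearly between powers of two. Theorem A.9 proves that for every $p$ and every $\lambda$ with $0<a<1/2$, almost surely,
$$\limsup_n\frac{H_n}{L_n}\le(1+2\epsilon)c^*,\qquad |\bar p_n-p|+|x_n-p|=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big).\tag{7}$$
Together, (4) and (7) identify $c^*$ as the exact threshold.

## 6 Discussion

In the strong setting of [8], where $p=0.4$ and $a=0.1$, the error of the sample mean decays like $n^{-0.1}$. Under the proportional rule, its asymptotic standard deviation is about $4.9/\sqrt n$. The threshold is $c^*\approx4.38$, and at $n=10^6$ the quantity $c^*L_n$ is about 1% of the ratings. These figures only evaluate asymptotic formulas. We report no experiments, and good finite-sample performance may require a different gain $K_n$.

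Delays that depend on rating values also have costs. The exact unbiasedness proved in [8] need not survive at finite $n$. We assume that users continue to follow (1) when a queue is in place. Finally, the same mechanism could be used to inflate a score, which is a reason to fix and disclose the rule in advance. The proportional rule is well suited to this, since it treats both rating values symmetrically.

## 7 Conclusion

We examined whether the timing of publication can counteract the bandwagon effect. It can restore consistency exactly when $\sum\lambda_n^2=\infty$, and it can make the sample mean efficient whenever $a>0$. For a strong effect, we found the smallest backlog that improves the rate, and showed that ignorance of $\lambda$ does not increase it. Future work may consider the behavior exactly at the threshold, and rating scales with more than two values.

## A Appendix

All pathwise statements hold almost surely. Implied constants may depend on $p$, $\lambda$, $\epsilon$ and the realization. We write $\Delta f_n=f_{n+1}-f_n$ and
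$$\xi_n=r_n-q_n,\quad M_n=\sum_{i\le n}\xi_i,\quad Y_n=n(\bar p_n-p),\quad e_n=x_n-p,\quad u_n=n(x_n-\bar p_n).$$
For any policy, let $H_n^j$ count the waiting ratings of value $j$. From $(n-H_n)x_n=n\bar p_n-H_n^1$ we obtain
$$u_n=x_nH_n^0-(1-x_n)H_n^1.\tag{8}$$
The definitions also give
$$ne_n=Y_n+u_n,\qquad\Delta T_n=\xi_{n+1}-\lambda_{n+1}e_n,\qquad\Delta Y_n=\Delta T_n+e_n.\tag{9}$$
We freely use the martingale convergence theorem, strong law and central limit theorem [5].

**Theorem A.1 (Consistency).** *If $\sum\lambda_n^2=\infty$, there is a policy depending on $\lambda$ such that, for every $p$, every rating is eventually published, $x_n\to p$, $\bar p_n\to p$ and $H_n=o(n)$. If $\sum\lambda_n^2<\infty$, no policy has $x_n\to p$ almost surely for two different values of $p$.*

*Proof.* Suppose the sum diverges. Under any policy, the affine estimator of [8] with weights $\lambda_i^2$ satisfies
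$$\tilde p_n=\frac{\sum_{i\le n}\lambda_i\,(r_i-(1-\lambda_i)x_{i-1})}{\sum_{i\le n}\lambda_i^2}=p+\frac{\sum_{i\le n}\lambda_i\xi_i}{\sum_{i\le n}\lambda_i^2}\to p .$$
At step $n\ge2$, call the value 1 *wanted* if the published mean is below $\tilde p_n$, and the value 0 otherwise. Publish the oldest waiting rating of the wanted value, update the mean, and repeat for as long as possible.

Since $\min(q_n,1-q_n)\ge\lambda_n\sigma^2$, the conditional Borel–Cantelli lemma shows that both values arrive infinitely often. Hence there are infinitely many publications. The $k$th moves the mean by at most $1/k$. Once $|\tilde p_n-p|<\eta$, it moves any mean outside $[p-\eta,p+\eta]$ in the direction of $p$ by at least $\sigma^2/k$. Since $\sum1/k=\infty$ and $\eta$ is arbitrary, $x_n\to p$.

Both values are therefore published infinitely often, oldest first, so every rating is published. Also $q_n\to p$, which gives $\bar p_n\to p$. After each step all waiting ratings have the same value, so (8) gives $H_n=o(n)$.

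Now suppose the sum converges and $x_n\to p$ almost surely under $P_p$. For $p'\neq p$, the likelihood ratio of $P_{p'}$ to $P_p$ is the product of the positive factors
$$1+\frac{(p'-p)\lambda_i\xi_i}{q_i(1-q_i)},$$
where a factor is 1 if $\lambda_i=0$. As $q_i\to p$, the fractions are martingale differences with summable squares and summable conditional variances. The product thus has a positive limit $P_p$-almost surely, which implies $P_p\ll P_{p'}$ [15, §VII.6]. Hence $P_{p'}(x_n\to p)>0$. ∎

From now on $a>0$. When $a<1/2$, we put
$$\beta=1-a,\qquad\kappa=\tfrac12-a,\qquad A_n=\prod_{1\le i<n}(1+\beta/i)\sim\text{const}\cdot n^\beta .$$
Since $L_{n+1}/L_n=1+(\frac12+o(1))/n$, we have
$$L_{n+1}=\Big(1+\frac\beta n\Big)L_n-(\kappa+o(1))\frac{L_n}{n},\qquad A_m\sum_{i\ge m}\frac{L_i}{iA_{i+1}}\sim\frac{L_m}{\kappa}.\tag{10}$$
Indeed, the first relation shows that $L_n/A_n$ eventually decreases to zero, and the second follows by telescoping.

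We use the following consequence of Strassen's functional law of the iterated logarithm [16] and his almost sure invariance principle for martingales [17].

**(S)** Let $N$ be a martingale with uniformly bounded increments and $N_0=0$. Then $N_n=O(L_n)$. On the event that the conditional variances of its increments converge to a possibly random $v^2$, with $v\ge0$, the following holds for each $\theta>1$. The functions $y\mapsto N_{\lfloor my\rfloor}/L_m$ on $[0,\theta]$ are relatively compact in the uniform norm, and their limit points as $m\to\infty$ are the functions $vf$ with $f$ absolutely continuous, $f(0)=0$ and $\int_0^\theta f'^2\le1$. In particular, $N_n=o(L_n)$ if $v=0$.

**Lemma A.2 (Martingale estimates).** *Let $N$ be as in (S).*

*(i) Uniformly in $m<n$, the difference $|N_n-N_m|$ is both*
$$O\big(\sqrt{(n-m)\log n}\big)\quad\text{and}\quad O\Big(\frac{L_n}{\sqrt{K_n}}\Big(1+K_n\frac{n-m}{n}\Big)\Big).$$

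*(ii) Let $a<1/2$. On the event that the conditional variances tend to $v^2$,*
$$\limsup_m\frac{A_m}{L_m}\sum_{i\ge m}\frac{\Delta N_i}{A_{i+1}}=\frac{v}{\sqrt{2\kappa}},\qquad \limsup_m\,\sup_{n>m}\frac{A_m}{L_m}\Big|\sum_{i=m}^{n-1}\frac{\Delta N_i-N_i/i}{A_{i+1}}\Big|\le\frac{v}{\sqrt{2\kappa}}.$$

*Proof.* (i) The first bound follows from Azuma's inequality and Borel–Cantelli. For the second, cut $[0,2^k]$ into $\lceil K_{2^k}\rceil$ nearly equal windows. By the maximal Azuma inequality, the probability that $N$ oscillates by more than $CL_{2^k}/\sqrt{K_{2^k}}$ on some window is $O(K_{2^k}\exp(-c\,C^2\ell_{2^k}))$ for a constant $c>0$. This is summable in $k$ for large $C$. For $2^{k-1}<n\le2^k$, add up the windows that meet $[m,n]$.

(ii) By summation by parts, $N_i=O(L_i)$ and (10), the terms with $i>\theta m$ contribute $O(\theta^{-\kappa})$ to either limit superior. After summation by parts, the remaining sums are, up to $o(1)$, continuous functionals of the rescaled path in (S). At a limit point $vf$ they equal
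$$v\int_1^\theta y^{-\beta}f'(y)\,dy\qquad\text{and}\qquad v\sup_{1\le t\le\theta}\Big|\int_1^ty^{-\beta}\Big(f'(y)-\frac{f(y)}y\Big)dy\Big|.$$
We have $\int_1^\infty y^{-2\beta}dy=1/(2\kappa)$ and
$$\int_1^t\Big(f'-\frac fy\Big)^2=\int_1^tf'^2+f(1)^2-\frac{f(t)^2}{t}\le\int_0^tf'^2\le1 .$$
Apply Cauchy–Schwarz and let $\theta\to\infty$. For the first functional, Cauchy–Schwarz is an equality when $f'\propto y^{-\beta}\mathbf 1_{[1,\theta]}$. ∎

**Lemma A.3 (Sample mean and surplus).** *Let $\tilde M_n=\sum_{i\le n}\xi_i/\lambda_i$ and $D_n=\sum_{i\le n}(\lambda_{i+1}^{-1}-\lambda_i^{-1})T_i$. Under any policy,*
$$Y_n=\tilde M_n-(\lambda_{n+1}^{-1}-1)T_n+D_n.\tag{11}$$
*If $T_n=O(g_n)$ with $g_n\uparrow\infty$, then $D_n=o(g_n)$. If $T_n=O(L_n)$, then*
$$\lambda_{n+1}Y_n=M_n-(1-a)T_n+o(L_n).\tag{12}$$

*Proof.* By (9), $\Delta Y_i=\Delta T_i+(\xi_{i+1}-\Delta T_i)/\lambda_{i+1}$. Summation by parts gives (11). The coefficients in $D_n$ are nonnegative and sum to at most $1/a$, so the second claim follows by dominated convergence. Finally, $a\tilde M_n-M_n=o(L_n)$ by (S) with $v=0$, which gives (12). ∎

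**Lemma A.4 (Cost of stabilization).** *Let $a<1/2$, let $N$ be as in (S), and let $X$ be adapted to the same filtration, with*
$$X_{n+1}=(1+\beta/n)X_n+w_n/n+\Delta N_n .$$
*On the event that $X_n$ and $w_n$ are $O(L_n)$ and the conditional variances tend to $v^2$,*
$$\limsup_n w_n/L_n-\liminf_n w_n/L_n\ge v\sqrt{2\kappa}.$$

*Proof.* Fix a rational $w$ and let $\omega=\limsup|w_n/L_n-w|$. Put $X_n'=X_n+wL_n/\kappa$, and let $s_n\in\{-1,1\}$ be its sign, with $s_n=1$ at zero. By (10),
$$|X_{n+1}'|\ge s_nX_{n+1}'\ge(1+\beta/n)|X_n'|-(\omega+o(1))L_n/n+s_n\Delta N_n .$$
Divide by $A_{n+1}$ and sum over $n\ge m$. Since $X_n'/A_n\to0$, we get
$$A_m\sum_{n\ge m}\frac{s_n\Delta N_n}{A_{n+1}}\le\Big(\frac\omega\kappa+o(1)\Big)L_m .$$
The signs are adapted, so the $s_n\Delta N_n$ are martingale differences with unchanged conditional variances. Lemma A.2(ii) gives $2\omega\ge v\sqrt{2\kappa}$, simultaneously for all rational $w$. Let $w$ approach the midpoint of the limit inferior and the limit superior. ∎

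**Theorem A.5 (Lower bound on the backlog).** *Let $0<a<1/2$ and fix any policy, possibly depending on $\lambda$. For Lebesgue-almost every $p$, implication (4) holds almost surely. For every $p$, it holds with $c^*$ replaced by $ac^*/(1-a)$.*

*Proof.* **Step 1: a dichotomy.** Suppose $H_n=O(L_n)$, so that $u_n=O(L_n)$. By (9),
$$\frac{Y_{n+1}}{(n+1)\Pi_{n+1}}-\frac{Y_n}{n\Pi_n}=\frac{(1-\lambda_{n+1})u_n/n+\xi_{n+1}}{(n+1)\Pi_{n+1}}.$$
The sequence $n\Pi_n$ is regularly varying with index $1-a>1/2$. Summation by parts and $M_n=O(L_n)$ show that the series of right-hand sides converges, with tails $O(L_n/(n\Pi_n))$. Hence $Y_n=Wn\Pi_n+O(L_n)$ for some finite $W$. If $W\ne0$, the conclusion of (4) follows.

It remains to bound $h=\limsup H_n/L_n$ from below on the event $E=\{H_n=O(L_n),\,W=0\}$. On $E$, (9) gives $e_n=O(L_n/n)$, $T_n=O(L_n)$ and $q_n\to p$. By (8),
$$-(1-p)h-o(1)\le u_n/L_n\le ph+o(1).\tag{13}$$
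Moreover,
$$Y_{n+1}=(1+\beta/n)Y_n+\big((1-a)u_n+o(L_n)\big)/n+\xi_{n+1}.$$
Lemma A.4 yields $(1-a)h\ge\sigma\sqrt{2\kappa}=ac^*$. This proves the claim for every $p$.

**Step 2: what the platform knows about $p$.** Now draw $p$ uniformly from a compact interval $I\subset(0,1)$, and let $\mu_n$ be its posterior mean after $n$ ratings. We claim that on $E$,
$$n(\mu_n-p)=M_n/a+o(L_n).\tag{14}$$
Put $q_i(t)=\lambda_it+(1-\lambda_i)x_{i-1}$. As the policy does not use $p$, the log-likelihood is
$$\mathcal L_n(t)=\sum_{i\le n}\big[r_i\log q_i(t)+(1-r_i)\log(1-q_i(t))\big].$$
Applying (S) with $v=0$ conditionally on $p$ gives, on $E$,
$$\mathcal L_n'(p)=\sum_{i\le n}\frac{\lambda_i\xi_i}{q_i(1-q_i)}=\frac{aM_n}{\sigma^2}+o(L_n).$$
Furthermore,
$$-\mathcal L_n''(t)=\sum_{i\le n}\lambda_i^2\Big(\frac{r_i}{q_i(t)^2}+\frac{1-r_i}{(1-q_i(t))^2}\Big)\ge a^2n,$$
and on $E$ this is $(a^2/\sigma^2+o(1))n$ as $n\to\infty$ and $t\to p$. The maximizer $t_n$ over $I$ is therefore within $O(L_n/n)$ of $p$, is eventually interior, and satisfies $n(t_n-p)=M_n/a+o(L_n)$.

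For the posterior density $\pi\propto e^{\mathcal L_n}$, the bound on $\mathcal L_n''$ and integration by parts give
$$a^2n\int_I(t-t_n)^2\pi(t)\,dt\le-\int_I(t-t_n)\pi'(t)\,dt\le1 .$$
Thus $n|\mu_n-t_n|\le\sqrt n/a=o(L_n)$, which proves (14).

**Step 3: the surplus.** Under the joint law of $p$ and the data, the variables $\nu_{n+1}=r_{n+1}-q_{n+1}(\mu_n)$ are bounded martingale differences for the platform's filtration. On $E$, their conditional variances tend to $\sigma^2$. The surplus is adapted to this filtration, and
$$\Delta T_n=\lambda_{n+1}(\mu_n-x_n)+\nu_{n+1}.$$
Substituting (9), (12) and (14), we find that on $E$,
$$T_{n+1}=(1+\beta/n)T_n+\big(-au_n+o(L_n)\big)/n+\nu_{n+1}.$$
Lemma A.4 and (13) give $ah\ge\sigma\sqrt{2\kappa}$, that is, $h\ge c^*$. By Fubini's theorem, this holds $P_p$-almost surely on $E$ for almost every $p\in I$. Countably many intervals $I$ cover $(0,1)$. ∎

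**Lemma A.6 (Behavior of the queues).** *Consider a policy of the form (6). Suppose that $\tau_n,b_n,c_n$ are $O(K_n)$ with increments $O(K_n/n)$, that $d_n=O(\sqrt n)$, and that $\Delta d_n\to0$. Let $\gamma=1-a/4$. Then:*

1. *$T_n=O(n^\gamma)$, and both $H_n$ and $ne_n$ are $O(K_nn^\gamma)$.*
2. *$0\le C_n^j-H_n^j=O(K_n^2\log n)$. Every rating waiting at time $n$ arrived within the last $O(H_n+\log n)$ steps. In particular, every rating is eventually published.*
3. *Let $\rho_n$ be one of the sequences $K_n^{-1/2}$, $1$, $K_n$. If $|\tau_n|+b_n=O(\rho_n)$, then $T_n=O(\rho_nL_n)$.*

*Proof.* (1) Let $G_n=T_n-M_n$ and $J_n=\max(n^{3/4},\max_{i\le n}|G_i|)$. By (9) and (11), $|\Delta G_n|\le1$ and
$$n\Delta G_n=(1-\lambda_{n+1})T_n-\lambda_{n+1}(u_n+\tilde M_n+D_n).$$
Here $M_n$, $\tilde M_n$ and $D_n$ are $o(J_n)$. Take $n$ large. If $|G_n|<n^{3/4}-1$, then $|G_{n+1}|\le J_n$. Otherwise $Z_n$ has the sign of $G_n$, so (6) and (8) give $\operatorname{sign}(G_n)\,u_n\ge-d_n$. In that case,
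$$|G_{n+1}|\le|G_n|+(1-a+o(1))J_n/n .$$
Since $\gamma\ge3/4$ and $\gamma>1-a$, eventually $J_{n+1}\le(1+\gamma/n)J_n$. Hence $T_n=O(n^\gamma)$. The other bounds follow from (6), (9) and (11).

(2) Since $\min(q_i,1-q_i)\ge a\sigma^2$, Lemma A.2(i) shows that the last $k$ ratings up to time $n$ include at least
$$a\sigma^2k-O(\sqrt{k\log n})\tag{15}$$
ratings of each value. A waiting rating has all later ratings of the same value behind it in its queue. This proves the bound on waiting times.

Let $m=n-k$ be the last time up to $n$ at which $H_m^j=C_m^j$. Such a time exists because $C_1^j=0$. Queue $j$ has published nothing since, so $H_n^j-C_m^j$ is at least (15). As $H_n=o(n)$, eventually $m\ge n/2$.

By (9), part 1 and Lemma A.2(i),
$$|T_n-T_m|=O\big(\sqrt{k\log n}+kK_nn^{\gamma-1}\big).$$
The function $\phi_n$ is $2K_n$-Lipschitz. The changes in $K_n$, $L_n$ and the four parameters alter the unrounded capacities by $o(1)$ per step. Therefore
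$$C_n^j-C_m^j\le1+O(K_n\sqrt{k\log n})+o(1)\,k .$$
Subtracting (15), we obtain for large $n$
$$C_n^j-H_n^j\le1+O(K_n\sqrt{k\log n})-a\sigma^2k/2\le O(K_n^2\log n).$$

(3) The sequence $g_n=\rho_nL_n$ is increasing. Suppose that $|T_n|/g_n$ is unbounded, and let $n\to\infty$ along its record times. Then $g_n=o(|T_n|)$, and $|T_i|\le|T_n|$ for $i\le n$. Assume $T_n>0$. The negative case is the same with $1-p$ in place of $p$, because $d_n=o(K_ng_n)$.

Let $m$ be the last index in $[\lceil n/2\rceil,n]$ with $T_m\le T_n/2$, or $m=\lceil n/2\rceil$ if there is none. For $m\le i<n$ we have $T_i\ge T_n/2-1$, so eventually $Z_i-b_iL_i\ge T_n/3$. Parts 1 and 2 and (8) then give $u_i\ge pK_nT_n/4$. By (11), $Y_i=O(L_n+T_n)=o(K_nT_n)$. Hence $e_i\ge pK_nT_n/(5n)$.

Summing (9) and using the second bound of Lemma A.2(i),
$$T_n-T_m\le-\frac{ap}{5}\,T_nK_n\frac{n-m}{n}+o(T_n)\Big(1+K_n\frac{n-m}{n}\Big).$$
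If $T_m\le T_n/2$, the left side is at least $T_n/2$, which is impossible for large $n$. Otherwise $m=\lceil n/2\rceil$, so the right side is negative while the left side is not. ∎

**Theorem A.7 (Efficiency of the proportional rule).** *Let $a>0$ and use rule (5). Let $\hat p_n=\frac1n\sum_{i\le n}(r_i-(1-\lambda_i)x_{i-1})/\lambda_i$ be the affine mean computed with the true $\lambda$. For every $p$, every rating is eventually published, and*
$$\bar p_n-\hat p_n=O\big((n\ell_n)^{-1/2}\big),\qquad H_n=O\big(\sqrt n\,\ell_n^{3/2}\big),\qquad\sqrt n\,(\bar p_n-p)\Rightarrow\mathcal N(0,\sigma^2/a^2).$$

*Proof.* Lemma A.6 gives eventual publication and, with $\rho_n=K_n^{-1/2}$, the bound $T_n=O(\sqrt{n/\ell_n})$. Since $\tilde M_n=n(\hat p_n-p)$, the first claim follows from (11). The second follows from $H_n\le K_n|T_n|$. The increments of $\tilde M$ are bounded, and their conditional variances tend to $\sigma^2/a^2$ because $x_n\to p$. The martingale central limit theorem gives the third claim. ∎

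**Lemma A.8 (Learning the strength of the effect).** *Let $0<a<1/2$. Under the saturated rule, $\hat a_n\to a$.*

*Proof.* Clipping and interpolation ensure the hypotheses of Lemma A.6. Taking $\rho_n=K_n$ shows that $T_n$ and $Y_n$ are $O(K_nL_n)$, and hence that $H_n$ and $ne_n$ are $O(K_n^2L_n)$. By (8), (9) and Lemma A.6(2),
$$ne_n=p\,d_n+U_n+O(\log^2n),\qquad U_n=Y_n+p\,\phi_n(Z_n)-(1-p)\phi_n(-Z_n).$$

Consider the block $I_k=\{i:2\pi k\le i^{1/4}<2\pi(k+1)\}$. It starts at some $n\asymp k^4$ and has length of order $n^{3/4}$. By (9) and Lemma A.2(i), both $T$ and $Y$ oscillate by at most $n^{3/8+o(1)}$ on $I_k$. The same then holds for $U$.

In contrast, $d_i\ge\frac32\sqrt n$ on a fixed positive fraction of $I_k$, and $d_i\le(\frac12+o(1))\sqrt n$ on another. Thus $|ie_i|\ge p\sqrt n/4$ throughout at least one of these two sets. It follows that $\sum_{i\in I_k}e_i^2$ is at least of order $1/k$. Hence $Q_n=\sum_{i<n}e_i^2$ is at least of order $\log n$.

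Let $\bar e=\frac1n\sum_{i<n}e_i=(Y_n-T_n)/n$. By (9), the estimate before clipping is
$$\frac{\sum_{i<n}\lambda_{i+1}e_i^2-\sum_{i<n}e_i\xi_{i+1}+\bar e\,T_n}{Q_n-n\bar e^2}.$$
Both $\bar eT_n$ and $n\bar e^2$ are $O(K_n^2\ell_n)=o(Q_n)$. The martingale term is $o(Q_n)$ by the strong law, and the first sum is $(a+o(1))Q_n$. So the ratio tends to $a$, and the clipping is eventually inactive. ∎

**Theorem A.9 (The threshold is attained).** *Fix $\epsilon>0$. For every $p$ and every $\lambda$ with $0<a<1/2$, the saturated rule eventually publishes every rating and satisfies (7) almost surely.*

*Proof.* Lemma A.6 gives eventual publication and $\bar p_n\to p$. Put $B=(1+2\epsilon)b^*$. By Lemma A.8,
$$\tau_n\to\tau=(2p-1)B,\qquad b_n\to b=(1+\epsilon)b^*,\qquad c_n\to c=(1+2\epsilon)c^*=2\kappa B/a .$$
Lemma A.6(3) with $\rho_n=1$ now gives $T_n=O(L_n)$, and thus $Y_n=O(L_n)$.

Let $X_n=T_n-\tau L_n=Z_n+o(L_n)$ and $\zeta_n=\xi_{n+1}-M_n/n$. By (9), (10) and (12),
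$$X_{n+1}=\Big(1+\frac\beta n\Big)X_n+\frac{\kappa\tau L_n-\lambda_{n+1}u_n+o(L_n)}{n}+\zeta_n .$$
Fix $0<\eta<\epsilon b^*/2$. If $n$ is large and $X_n\ge\eta L_n/2$, then (8) and Lemma A.6(2) give
$$u_n\ge(pc-o(1))L_n+\tfrac p2K_n(Z_n-b_nL_n)^+ .$$
Since $apc-\kappa\tau=\kappa B$, at such times
$$X_{n+1}\le\Big(1+\frac\beta n\Big)X_n-\frac{(\kappa B-o(1))L_n+\frac{ap}2K_n(Z_n-b_nL_n)^+}{n}+\zeta_n.\tag{16}$$
We also have $a(1-p)c+\kappa\tau=\kappa B$ and $d_n=o(L_n)$. So the mirror image of (16), with $1-p$ in place of $p$, holds when $X_n\le-\eta L_n/2$. It therefore suffices to treat positive excursions.

**Step 1: $|X_m|\le\eta L_m$ infinitely often.** Suppose not. As $X$ has bounded increments, we may assume that $X_n>\eta L_n$ for all large $n$. By (16), the bounded sequence $z_n=X_n/L_n$ satisfies
$$\Delta z_n\le\frac{\kappa(z_n-B)+o(1)-\frac{ap}2K_n(z_n-b-o(1))^+}{n}+\frac{\zeta_n}{L_{n+1}}.$$
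The first numerator is eventually below $-\kappa(B-b)/3$. This is immediate if $z_n\le(b+B)/2$, and follows from $K_n\to\infty$ otherwise.

Exchanging the order of summation and using $M_n=O(L_n)$ gives
$$\sum_{1\le i<n}\frac{\zeta_i}{L_{i+1}}=\sum_{i\le n}\theta_i\xi_i+O(1)$$
with deterministic $\theta_i=O(1/L_i)$. The martingale on the right has predictable variation $O(\log n)$, so it is $o(\log n)$. Hence $z_n\to-\infty$, a contradiction.

**Step 2: $|X_n|<(b^*+2\eta)L_n$ eventually.** Suppose that $X_n\ge(b^*+2\eta)L_n$ for infinitely many $n$. For each such $n$, let $m<n$ be the last time with $|X_m|\le\eta L_m$. By Step 1, $m\to\infty$. Since increments are bounded, (16) applies throughout $[m,n]$.

By (10) and (16), the sequence $V_i=X_i-BL_i$ satisfies
$$V_{i+1}\le(1+\beta/i)V_i+o(L_i)/i+\zeta_i\qquad(m\le i<n).$$
Divide by $A_{i+1}$ and sum. Using (10), Lemma A.2(ii) for $N=M$, and $b^*=\sigma/\sqrt{2\kappa}$, we obtain
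$$\frac{A_m}{A_n}V_n\le(\eta-B+b^*+o(1))L_m .$$
On the other hand, $b^*+2\eta-B<0$ and $L_i/A_i$ is eventually decreasing, so
$$\frac{A_m}{A_n}V_n\ge(b^*+2\eta-B)\frac{A_mL_n}{A_n}\ge(b^*+2\eta-B)L_m .$$
These two inequalities are incompatible for large $m$.

**Step 3: conclusion.** Since $b^*+2\eta<b$, eventually $|Z_n|<b_nL_n$, and the safeguard in (6) is inactive. Then $H_n\le c_nL_n+d_n$, so $\limsup H_n/L_n\le(1+2\epsilon)c^*$. Finally, $Y_n$ and $u_n$ are both $O(L_n)$, which gives the error bound in (7). ∎
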